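# Covering Numbers for Lipschitz ReLU Networks with Unbounded Weights, with Applications to Network Transformation and Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou and Bölcskei determined the metric entropy of fully connected ReLU networks with bounded weights. They also found that removing the weight bound changes little in $L^2$ once the output is truncated. We determine how far this conclusion extends. For networks of input dimension $d$, width $W$, and depth $L$ that realize $1$-Lipschitz functions, we bound the metric entropy from above and below, in every $L^p$-norm and for every weight bound $B\in[1,\infty]$. The bounds agree up to constants when $L$ is at most polynomial in $W$. In the uniform norm and for small $\varepsilon$, the entropy is then of order
$$W^2L\log\bigl(W^L\min\{B,(2W/d)^d\}^L/\varepsilon\bigr).$$
Large weights therefore multiply the entropy by up to $W/\log W$, even though the functions remain $1$-Lipschitz. The effect saturates when the number of bits per weight reaches the logarithm of the maximal number of linear regions. It follows that Lipschitz networks can require exponentially large weights in all approximating networks of comparable size. We also construct convex classes of Lipschitz functions on which unbounded weights reduce the approximation error by a factor of order $W/\log W$. Finally, we sharpen the entropy bound for truncated networks and give a lower bound that matches it for polynomial depth.

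## 1 Introduction

Covering numbers govern how well a class of neural networks approximates, how far it can be compressed, and how many samples it takes to learn. They are usually estimated by rounding the weights, which requires a bound $B$ on the weight magnitude. Under such a bound, Ou and Bölcskei [15, Theorem 2.1] proved that ReLU networks of width $W$ and depth $L$ have metric entropy of order
$$W^2L\log\bigl((W+1)^LB^L/\varepsilon\bigr)\tag{1}$$
in $L^p([0,1]^d)$. This order depends on neither $p$ nor $d$. Deng, Shen, and Xiong [6] refined covering bounds by accounting for parameter symmetries. Nagler [14] showed that bounded weights attain the approximation rate suggested by (1) on all Hölder balls.

Without a weight bound, the entropy is finite only if the functions are normalized. One way to do so is to truncate the output. Building on [1], Ou and Bölcskei bounded the $L^2$-entropy of truncated networks by
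$$CW^2L^2\log(WL)\log(1/\varepsilon),\tag{2}$$
and deduced that unbounded weights gain at most logarithmic factors in approximating the univariate Lipschitz ball [15, Section 7]; see also [19]. Another way is to require that the realized function be Lipschitz, as in the law of robustness [4]. This makes the entropy finite in the uniform norm as well. For one hidden layer and arbitrary weights, Shmalo [18, Proposition 4.1] bounded this entropy, on the ball or the sphere, by the number of weights times a logarithm. These results suggest that large weights add little once the function itself is under control.

Our first contribution shows that this fails for deep networks and determines by how much. A weight of a Lipschitz network can carry on the order of $dL\log(2W/d)$ bits, compared with $L\log W$ bits when the weights are polynomially bounded. The additional information is revealed gradually as $p$ grows or $\varepsilon$ shrinks. Three hidden layers already suffice to rule out a bound of the form found in [18].

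Our second contribution is a pair of separations between bounded and unbounded weights, one for network transformation and one for function approximation. The third is a sharp form of (2), in which the product of the depth term and the accuracy term becomes a sum.

The proofs draw on several earlier ideas. The upper bounds use Warren's method [21], the reduction to as many inputs as there are parameters [9], the layerwise count of [2], and the encoding of arrangements by minors [8]. What we add is a form of Warren's argument in which each network contributes only the polynomials attached to its own linear regions. The lower bounds combine folding [12], the packing of all input coordinates into one number [20], and the efficient realization of univariate splines [5, 16]. Their simplest instance rests on the classical count of threshold functions [13].

One gap remains. Our upper bounds contain $\min\{W,\log(WL)\}$ in a term where the lower bounds contain $\log W$. This matters only when $L$ is superpolynomial in $W$. The same gap is open for the VC dimension [2] and for approximation rates [14], and we do not close it.

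Section 2 states and proves the main theorem. Section 3 contains the two applications, and Section 4 treats truncated outputs. The results quoted from the literature are stated as (A1)–(A7) in Appendix A.

### 1.1 Definitions and Conventions

Let $\rho(u)=\max\{u,0\}$. A network of depth $L$ is a composition of $L$ affine maps, with $\rho$ applied coordinatewise between them. As in [15], $\mathcal R(d,W,L,B)$ denotes the functions $\mathbb R^d\to\mathbb R$ realized with depth at most $L$, width at most $W$, and all weights and biases in $[-B,B]$. We allow $B=\infty$ and always assume $d\le W$. If the weights and biases are instead restricted to a set $\mathbb A$, we write $\mathcal R_{\mathbb A}(d,W,L)$. Truncation to $[-1,1]$ is denoted by $\mathcal T_1$.

**Definition 1.1.** Let $\mathrm{Lip}_d$ be the set of functions $f:[0,1]^d\to[-1,1]$ with $|f(x)-f(y)|\le\|x-y\|_1$. The class $\mathcal L(d,W,L,B)$ consists of the elements of $\mathrm{Lip}_d$ that are restrictions of functions in $\mathcal R(d,W,L,B)$.

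The covering number $N(\varepsilon,\mathcal F,\|\cdot\|)$ refers to closed balls with centers in $\mathcal F$. The packing number $M(\varepsilon,\mathcal F,\|\cdot\|)$ refers to mutual distances exceeding $\varepsilon$. Thus $M(2\varepsilon)\le N(\varepsilon)\le M(\varepsilon)$. Norms are taken on $[0,1]^d$ unless stated otherwise, and
$$\mathcal A(\mathcal G,\mathcal F)=\sup_{g\in\mathcal G}\inf_{f\in\mathcal F}\|f-g\|_{L^\infty}.$$
Logarithms are to base $2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $D$ denotes a sufficiently large absolute constant. Throughout, we set
$$\lambda=\min\{W,\log(WL)\},\qquad \mu=d\log(2W/d).$$
Note that $\log W\le\lambda$ and $\max\{d,\log W\}\le\mu\le2W$.

## 2 Fully-connected Lipschitz Networks with Arbitrary Weight Magnitude

**Theorem 2.1.** *Let $p,B\in[1,\infty]$, $W,L\ge2$, and $\varepsilon\in(0,1/2)$, and put*
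$$\Lambda=\min\bigl\{\min\{p,d\}\log(1/\varepsilon),\ L\log B,\ L\mu\bigr\}.$$
*If $\varepsilon\le1/d$, then*
$$\log N(\varepsilon,\mathcal L(d,W,L,B),L^p)\le CW^2L\bigl(L\lambda+\log(1/\varepsilon)+\Lambda\bigr).\tag{3}$$
*If $W,L\ge D$, $\varepsilon<2^{-8}$, and $\min\{p,d\}\log(1/\varepsilon)\ge D\log(WL)$, then*
$$\log N(\varepsilon,\mathcal L(d,W,L,B),L^p)\ge cW^2L\bigl(L\log W+\log(1/\varepsilon)+\Lambda\bigr).\tag{4}$$

Some condition relating $\varepsilon$ to $W$ and $L$ is needed in (4), because $\mathrm{Lip}_d$ itself has finite entropy. The two bounds have the same order when $\log L=O(\log W)$. They also have the same order, at any depth, when $\Lambda\ge cL\lambda$. An example is $d=W$, $B=p=\infty$, and $\varepsilon\le\min\{2^{-L},1/d\}$.

For large $W,L$ with $\log L=O(\log W)$, and for $\varepsilon\le(2W)^{-L}$, the theorem gives
$$\log N(\varepsilon,\mathcal L(d,W,L,B),L^\infty)\asymp W^2L\log\frac{W^L\min\{B,(2W/d)^d\}^L}{\varepsilon}.$$
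On the logarithmic scale, the Lipschitz networks thus attain the full entropy (1) up to the weight magnitude $(2W/d)^d$, and gain nothing beyond it. The saturation level $L\mu$ is the order of the logarithm of the maximal number of linear regions; see [12].

For $B=p=\infty$, the entropy passes through three regimes once $d\log(1/\varepsilon)$ exceeds $L\lambda$. It first grows like $dW^2L\log(1/\varepsilon)$, as if there were $d$ times as many parameters. It then stays of order $W^2L^2\mu$ while $L\mu/d\le\log(1/\varepsilon)\le L\mu$. Only after that does it grow at the parametric rate $W^2L\log(1/\varepsilon)$.

The following example shows the phenomenon at small depth and constant accuracy. With polynomially bounded weights, the entropy of this architecture would be $O(d^2\log d)$.

**Proposition 2.2.** *For $d\ge4$,*
$$\log M(1/9,\mathcal L(d,4d,4,\infty),L^\infty)\ge d\binom{d-\lceil\log d\rceil}{2}.$$

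*Proof.* Two hidden layers of width at most $4d$ produce
$$b_i=8\rho(x_i-\tfrac12)-8\rho(x_i-\tfrac58),\qquad h=\rho\Bigl(\tfrac18-\sum_{i=1}^d\rho\bigl(\tfrac14-|x_i-\tfrac12|\bigr)\Bigr).$$
Where $h>0$, we have $b\in\{0,1\}^d$.

For $0\le a<d$, choose any threshold function of the last $k=d-\lceil\log d\rceil$ bits. There is an affine function $t_a$, with $|t_a|\ge1$ on $\{0,1\}^d$, that is positive exactly when the first $d-k$ bits spell $a$ and the chosen function equals $1$. To obtain it, rescale a representing affine form and subtract a large multiple of the Hamming distance of the first bits from $a$.

The function
$$f=\sum_a\bigl(\rho(t_a(b)+h)-\rho(t_a(b))\bigr)$$
needs one more hidden layer. On each of the $2^d$ subcubes of side $1/2$, it equals either $h$ or $0$. Since $h\in\mathrm{Lip}_d$ vanishes where these subcubes meet, $f\in\mathrm{Lip}_d$. Different choices of threshold functions give values that differ by $1/8$ at a vertex of the cube. There are at least $2^{k(k-1)/2}$ threshold functions of $k$ bits [13]. ∎

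### 2.1 Proof of the Upper Bound in Theorem 2.1

Every function in $\mathcal R(d,W,L,\infty)$ is realized by the architecture $(d,W,\dots,W,1)$ of depth $L$. Indeed, one can add zero weights and carry the positive and negative parts of the output through further layers. After adding dummy parameters, we write the realizations as $f_\theta$, with $\theta\in\mathbb R^P$ and $P=L(W^2+W)$.

A *pattern* $\pi$ assigns a value $\pi_v\in\{0,1\}$ to each hidden neuron $v$. The pattern $\pi(\theta,x)$ marks the neurons whose preactivation is positive. Let $z_{\pi,v}(\theta,x)$ and $z_{\pi,\mathrm{out}}(\theta,x)$ be the preactivation of $v$ and the output when each ReLU is replaced by multiplication with the corresponding entry of $\pi$. These functions are affine in $x$, with coefficients that are polynomials in $\theta$ of degree at most $L$. Moreover, $z_{\pi,v}$ depends only on the entries of $\pi$ in the layers preceding $v$.

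The first lemma counts cells that are defined by different families of polynomials. Its point is that a set of polynomials is counted only if all its members belong to a single family.

**Lemma 2.3.** *For $a=1,\dots,r$, let $\theta_a\in\mathbb R^P$, and let $\mathcal Q_a$ be a finite set of polynomials of degree at most $\Delta$, each either identically zero or nonzero at $\theta_a$. Let $\Theta_a$ be the set of points at which every $q\in\mathcal Q_a$ has the same sign as at $\theta_a$. Let $\mathcal S$ be the collection of all sets of at most $P$ polynomials that are contained in some $\mathcal Q_a$. If $\Theta_1,\dots,\Theta_r$ are pairwise disjoint, then*
$$r\le(4\Delta)^P|\mathcal S|.$$

*Proof.* Discard the zero polynomial, and change signs so that all members of $\mathcal Q_a$ are positive at $\theta_a$. This multiplies $|\mathcal S|$ by at most $2^P$.

For each $q\in\bigcup_a\mathcal Q_a$, choose $\delta_q>0$ such that $\delta_q<q(\theta_a)$ whenever $q\in\mathcal Q_a$. The image of a polynomial map $\mathbb R^P\to\mathbb R^{P+1}$ is a null set. We can therefore arrange that no $P+1$ of the equations $q=\delta_q$ have a common solution.

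The set $K_a=\{\theta:q(\theta)\ge\delta_q\text{ for all }q\in\mathcal Q_a\}$ is closed, nonempty, and contained in $\Theta_a$. Choose a point of $K_a$ at which the largest number of these inequalities are equalities, and let $S_a$ be the set of the corresponding polynomials. Then $|S_a|\le P$. Let $\Gamma_a$ be the connected component of $\{q=\delta_q\text{ for all }q\in S_a\}$ that contains the chosen point.

By maximality, the remaining inequalities are strict at every point of $\Gamma_a\cap K_a$. This set is therefore both open and closed in $\Gamma_a$, so $\Gamma_a\subseteq K_a$. Hence the pairs $(S_a,\Gamma_a)$ are distinct. By (A1), each set $S_a$ gives rise to at most $(2\Delta)^P$ components. ∎

To apply the lemma, we count the patterns that one network can show at $P$ inputs.

**Lemma 2.4.** *Consider the tuples $(\pi(\theta,x_1),\dots,\pi(\theta,x_P))$ with $\theta\in\mathbb R^P$.*

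*(i) For fixed $x_1,\dots,x_P$, there are at most $2^{CPL\lambda}$ such tuples.*

*(ii) If $x_1,\dots,x_P$ also range over $\mathbb R^d$, there are at most $2^{CPL(\lambda+\mu)}$.*

*Proof.* The trivial bound $2^{PWL}$ settles the case $\lambda=W$, so let $\lambda=\log(WL)$. We fix the $P$ patterns up to some layer and count their extensions to the next layer.

In case (i), the extension is determined by the signs of $PW$ polynomials of degree at most $L$. By (A2), there are at most $(CWL)^P$ extensions.

In case (ii), form for each $i$ the $(W+1)\times(d+1)$ coefficient matrix of the constant function $1$ and the $W$ new preactivations, viewed as affine functions of $x_i$. This matrix has at most $\binom{W+d+2}{d+1}\le2^{C\mu}$ minors, each of degree at most $(d+1)L$ in $\theta$. By (A2), the minors of all $P$ matrices together have at most $(L2^{C\mu})^P$ sign vectors.

By (A3), each such sign vector determines, for every $i$, the set of sign vectors that the $W$ affine functions attain as $x_i$ varies. By (A2) with degree one, this set has at most $(CW/d)^d\le2^{C\mu}$ elements. The number of extensions is thus at most $(L2^{C\mu})^P$.

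Multiplying over the layers proves both claims. ∎

**Lemma 2.5.** *Let $\varepsilon\in(0,1/2)$ and $\mathcal F=\mathcal T_1\circ\mathcal R(d,W,L,\infty)$. For every finite set $X\subset\mathbb R^d$,*
$$\log M(\varepsilon,\mathcal F,L^\infty(X))\le CP\bigl(L\lambda+\log(|X|/\varepsilon)\bigr).\tag{5}$$
*For every probability measure $\nu$ on $\mathbb R^d$ and every $p\in[1,\infty)$,*
$$\log M(\varepsilon,\mathcal F,L^p(\nu))\le CP\bigl(L\lambda+p\log(1/\varepsilon)\bigr).\tag{6}$$

*Proof.* Let $\theta_1,\dots,\theta_r$ define an $\varepsilon$-packing on $X$, and put $T=\varepsilon\mathbb Z\cap[-1,1]$. For $x\in X$ and a pattern $\pi$, let $\mathcal P_{x,\pi}$ consist of the polynomials $z_{\pi,v}(\cdot,x)$ for hidden neurons $v$ and $z_{\pi,\mathrm{out}}(\cdot,x)-t$ for $t\in T$. Being a packing is an open condition. After a small perturbation, we may therefore assume that no nonzero polynomial from these finitely many sets vanishes at any $\theta_a$.

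Let $\mathcal Q_a=\bigcup_{x\in X}\mathcal P_{x,\pi(\theta_a,x)}$. Induction over the layers shows that $\pi(\theta,x)=\pi(\theta_a,x)$ for all $\theta\in\Theta_a$ and $x\in X$. Hence $f_\theta(x)-t$ and $f_{\theta_a}(x)-t$ have the same sign for all $t\in T$. For $a\ne b$, there are $x\in X$ and $t\in T$ such that $t$ lies strictly between $f_{\theta_a}(x)$ and $f_{\theta_b}(x)$. The sets $\Theta_a$ are thus disjoint.

A nonempty member of $\mathcal S$ is specified by $P$ points of $X$, repetitions allowed, by their joint pattern, and by one polynomial for each point. Lemma 2.4(i) gives
$$|\mathcal S|\le1+|X|^P\,2^{CPL\lambda}\,(WL+3/\varepsilon)^P.$$
Since $\log(WL)\le CL\lambda$, Lemma 2.3 with $\Delta=L$ proves (5).

For (6), take an $\varepsilon$-packing in $L^p(\nu)$ of finite size $r\ge2$. Any two of its members satisfy
$$\varepsilon^p<(\varepsilon/2)^p+2^p\,\nu(|f-f'|>\varepsilon/2),$$
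so they differ by more than $\varepsilon/2$ with probability at least $(\varepsilon/4)^p$. By a union bound over independent samples, they form an $(\varepsilon/2)$-packing on some set of at most $\lceil2(4/\varepsilon)^p\ln r\rceil$ points. Now (5) yields
$$\log r\le CP\bigl(L\lambda+p\log(1/\varepsilon)\bigr)+CP\log\log r.$$
The last term is at most $\frac12\log r+CP\log P$, and $\log P\le CL\lambda$. This proves (6). ∎

The next result establishes the saturation. Instead of sampling the functions at fixed points, its proof follows the vertices of their graphs.

**Proposition 2.6.** *For all $\varepsilon\in(0,1/2)$,*
$$\log M(\varepsilon,\mathcal L(d,W,L,\infty),L^\infty)\le CP\bigl(L\lambda+L\mu+\log(1/\varepsilon)\bigr).$$

*Proof.* Let $f_1,\dots,f_r$ be an $\varepsilon$-packing. Put $\eta=\varepsilon/(6d)$ and $T=\eta\mathbb Z\cap[-3,3]$.

*Step 1: the polynomials.* For a pattern $\pi$, let $E_\pi(\theta)$ be the coefficient matrix of the following affine functions of $(x,y)\in\mathbb R^{d+1}$:
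$$1,\qquad x_i,\ 1-x_i\ \ (1\le i\le d),\qquad z_{\pi,v}(\theta,x)\ \ (v\text{ hidden}),\qquad y-z_{\pi,\mathrm{out}}(\theta,x).$$
Let $\mathcal P_\pi$ be the set of all minors of all matrices obtained from $E_\pi$ by appending one row, representing $x_i-t$ or $y-t$ with $t\in T$. These minors have degree at most $\Delta=(d+2)L$, and
$$|\mathcal P_\pi|\le(d+1)|T|\binom{WL+3d+5}{d+2}\le2^{CL\mu}/\varepsilon.$$

Choose $\theta_a$ such that $\|f_{\theta_a}-f_a\|_{L^\infty}\le\eta$ and no nonzero polynomial in any $\mathcal P_\pi$ vanishes at $\theta_a$. The function $f_{\theta_a}$ need not be $1$-Lipschitz. Set
$$\Pi(\theta)=\{\pi(\theta,x):x\in[0,1]^d\},\qquad \mathcal Q_a=\bigcup_{\pi\in\Pi(\theta_a)}\mathcal P_\pi.$$

*Step 2: $\Pi(\theta)=\Pi(\theta_a)$ for all $\theta\in\Theta_a$.* Suppose that $\theta$ and $\theta_a$ produce the same set of patterns on the first $\ell$ layers, which is trivial for $\ell=0$. Fix one of these partial patterns, and let $\pi\in\Pi(\theta_a)$ extend it. The rows of $E_\pi$ up to layer $\ell+1$ depend only on the partial pattern. A given extension to layer $\ell+1$ occurs if and only if a corresponding system of sign conditions on these rows and on $x_i,1-x_i$ has a solution. By (A3), this holds for $\theta$ if and only if it holds for $\theta_a$. Induction on $\ell$ proves the claim.

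*Step 3: the graphs are close.* Let $\theta\in\Theta_a$. For $\pi\in\Pi(\theta_a)$, consider the polytope
$$G_\pi(\theta)=\bigl\{(x,y):x\in[0,1]^d,\ (2\pi_v-1)z_{\pi,v}(\theta,x)\ge0\text{ for all }v,\ y=z_{\pi,\mathrm{out}}(\theta,x)\bigr\}.$$
It lies in the graph of $f_\theta$, because a neuron with preactivation zero has output zero for either value of $\pi_v$. By Step 2, these polytopes cover the graph.

The signs of the rows of $E_\pi$ at a point decide whether the point lies in $G_\pi$. The vertices are the points of $G_\pi$ whose set of vanishing rows is maximal under inclusion, and a vertex is the only point with its sign vector. Hence (A3) gives a bijection between the vertices of $G_\pi(\theta_a)$ and those of $G_\pi(\theta)$.

Applying (A3) to the matrices with an appended row shows that each coordinate of two corresponding vertices compares in the same way with every $t\in T$. The vertices of $G_\pi(\theta_a)$ lie in $[-2,2]^{d+1}$, so corresponding vertices differ by at most $\eta$ in each coordinate. Taking convex combinations, we find that the graphs of $f_\theta$ and $f_{\theta_a}$ have Hausdorff distance at most $\eta$ in the maximum norm.

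*Step 4: the count.* Suppose that $\Theta_a$ meets $\Theta_b$. By Step 3, for every $x\in[0,1]^d$ there is an $x'\in[0,1]^d$ with $\|x-x'\|_\infty\le2\eta$ and $|f_{\theta_a}(x)-f_{\theta_b}(x')|\le2\eta$. Since $f_b\in\mathrm{Lip}_d$,
$$|f_a(x)-f_b(x)|\le4\eta+2d\eta\le\varepsilon,$$
and hence $a=b$. The sets $\Theta_a$ are therefore disjoint.

A nonempty member of $\mathcal S$ is specified by a tuple as in Lemma 2.4(ii), together with one element of $\mathcal P_\pi$ for each entry $\pi$ of the tuple. Thus
$$|\mathcal S|\le1+2^{CPL(\lambda+\mu)}\bigl(2^{CL\mu}/\varepsilon\bigr)^P,$$
and Lemma 2.3 completes the proof. ∎

We can now prove (3). It suffices to bound the packing number with $\Lambda$ replaced by each of $p\log(1/\varepsilon)$, $d\log(1/\varepsilon)$, $L\log B$, and $L\mu$.

For $p\log(1/\varepsilon)$, we use (6), since truncation does not change elements of $\mathrm{Lip}_d$. For the other three, note that a packing in $L^p$ is also a packing in $L^\infty$. The bound with $L\log B$ then follows from (A4), and the bound with $L\mu$ follows from Proposition 2.6.

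Finally, there is a grid $X$ of at most $(3d/\varepsilon)^d$ points that comes within $\ell^1$-distance $\varepsilon/4$ of every point of the cube. An $\varepsilon$-packing of $\mathrm{Lip}_d$ is an $(\varepsilon/2)$-packing on $X$. Since $\varepsilon\le1/d$, we have $\log|X|\le4d\log(1/\varepsilon)$, and (5) gives the remaining bound. ∎

### 2.2 Proof of the Lower Bound in Theorem 2.1

We divide the cube into a very large number of cells and place a Lipschitz bump in some of them. The network computes the number of the cell containing its input and compares it with a stored list. Each entry of the list takes only a constant number of weights, however many digits it has. Away from the bumps, the steep transitions in this computation do not reach the output.

To keep track of weight magnitudes, let $\beta_j$ be the maximum of $1$ and the absolute values of the weights and biases in layer $j$. We call $\prod_j\beta_j$ the *gain* of the network. The following is a version of [15, Lemma 2.9].

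**Lemma 2.7.** *Let $W,L\ge D$. If $f$ is realized with width at most $W$, depth at most $L/2$, and gain $G\le(WB)^{L/6}$, then $f\in\mathcal R(d,W,L,B)$.*

*Proof.* Divide the $j$-th matrix by $\beta_j$ and the $j$-th bias by $\beta_1\cdots\beta_j$. This realizes $f/G$ with parameters in $[-1,1]$. Replace the output by $\lfloor W/2\rfloor$ copies each of $\rho(f/G)$ and $\rho(-f/G)$. Every further layer can multiply these values by any positive factor up to $B\lfloor W/2\rfloor\ge(WB)^{1/2}$. At least $L/3$ layers remain, and the last of them also takes the difference. ∎

Next, fix integers $1\le k\le d$, $w\ge2$, and $J\ge1$, and put
$$K=w^J,\qquad n=K^k,\qquad\kappa=\frac1{8K}.$$
Splitting each of the first $k$ coordinates into $K$ equal intervals divides the cube into $n$ cells. Define
$$h(x)=\rho\Bigl(\kappa-\sum_{i=1}^k\rho\bigl(2\kappa-\operatorname{dist}(x_i,\mathbb Z/K)\bigr)\Bigr).\tag{7}$$
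Then $h\in\mathrm{Lip}_d$, and $h(x)>0$ implies $\operatorname{dist}(x_i,\mathbb Z/K)>\kappa$ for all $i\le k$. In each cell, $h=\kappa$ on a set of volume $(2K)^{-k}$.

**Lemma 2.8.** *The cells can be numbered $Q_0,\dots,Q_{n-1}$ so that the following holds. There is a network of depth $J+3$ and gain at most $8K^3$, with at most $2kw+1$ neurons in each hidden layer, whose outputs are $h$ and a function $\iota\ge0$ satisfying $\iota(x)=j/n$ whenever $x\in Q_j$ and $h(x)>0$.*

*Proof.* The function
$$\tau(u)=w\rho(u)+2w\sum_{a=1}^{w-1}(-1)^a\rho(u-a/w)$$
maps each interval $[a/w,(a+1)/w]$, $0\le a<w$, affinely onto $[0,1]$. Put $u_{i,0}=x_i$ and $u_{i,\ell+1}=\tau(u_{i,\ell})$. For $0\le\ell<J$, hidden layer $\ell+1$ contains the neurons
$$\rho(u_{i,\ell}-a/w),\quad\rho(u_{i,\ell}-a/w-\kappa),\qquad i\le k,\ 0\le a<w.$$
If $h(x)>0$, then $\operatorname{dist}(u_{i,\ell},\mathbb Z/w)=w^\ell\operatorname{dist}(x_i,\mathbb Z/w^{\ell+1})>\kappa$. In that case,
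$$\sum_{a=1}^{w-1}\bigl(\rho(u_{i,\ell}-a/w)-\rho(u_{i,\ell}-a/w-\kappa)\bigr)=\kappa\lfloor wu_{i,\ell}\rfloor.\tag{8}$$

The $kJ$ digits $\lfloor wu_{i,\ell}\rfloor$ are constant on the interior of each cell. They also determine the cell, because the $w$ subintervals created at each level receive distinct digits. One additional neuron per layer accumulates the nonnegative left-hand sides of (8), with coefficients $w^{-((i-1)J+\ell+1)}$. Where $h>0$, the total is $\kappa j/n$, and $j$ defines the numbering. The output layer divides this total by $\kappa$.

For $h$, observe that the $i$-th summand in (7) equals
$$\rho(2\kappa-u_{i,J}/K)+\rho\bigl(2\kappa-(1-u_{i,J})/K\bigr).$$
Hidden layers $J+1$ and $J+2$ therefore suffice to compute $h$. The gain is at most $(2w)^J/\kappa\le8K^3$. ∎

The list of cells will be stored in a univariate network.

**Lemma 2.9.** *For $W,L\ge D$, there are integers $m,m'$ with*
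$$cW^2L\le m\le W^2L,\qquad cW^2L^2\log W\le m'\le(WL)^3,$$
*such that networks of width at most $W/2$ and depth at most $L/8$ realize the following functions.*

*(a) For $n\ge2$, with gain at most $Cn^{10}$: every continuous piecewise linear $g:\mathbb R\to[-1,1]$ with at most $3m$ breakpoints, all in $\{0,1/n,\dots,1\}$.*

*(b) For every $s\in\{-1,1\}^{m'}$, with gain at most $8m'$: a function $g$ such that $s_jg\ge1$ on the middle half of $[(j-1)/m',j/m']$ for all $j$.*

*Proof.* For (a), take $u=\lfloor W/40\rfloor$, $v=\lfloor L/240\rfloor$, and $m=\lfloor u^2v/3\rfloor$. By (A5), $g/(Cn^{10})$ is realized with parameters in $[-1,1]$. Rescale the last layer.

For (b), use (A6) to choose $m'$ so that every element of $\mathrm{Lip}_1$ is approximated within $1/(8m')$ by a network of the stated size with parameters in $[-1,1]$. Apply this to the function that equals $s_j\operatorname{dist}(\cdot,\mathbb Z/m')$ on the $j$-th interval, and multiply the output by $8m'$. ∎

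We turn to the proof of (4).

*Step 1: choice of the cells.* Put
$$\Lambda^*=\min\bigl\{\min\{p,d\}\log(1/\varepsilon),\ L\log(WB),\ L\mu\bigr\}\ge\Lambda.$$
By hypothesis, $\Lambda^*\ge\min\{D\log(WL),L\log W\}$. Enlarging $D$ therefore makes $\Lambda^*/\log(WL)$ as large as we wish.

Let $k_0=\min\{d,\lfloor W/8\rfloor\}$. Then
$$k_0\ge d/16,\qquad\log\frac W{4k_0}\ge\max\Bigl\{1,\tfrac14\log\frac{2W}d\Bigr\}.\tag{9}$$
Define the positive integers
$$\omega=\Bigl\lfloor\min\Bigl\{\log\frac W{4k_0},\frac{\log(1/\varepsilon)}4\Bigr\}\Bigr\rfloor,\qquad J=\Bigl\lfloor\min\Bigl\{\frac L8,\frac{\log(1/\varepsilon)}{4\omega},\frac{\Lambda^*}{100\,\omega}\Bigr\}\Bigr\rfloor,\qquad k=\Bigl\lfloor\min\Bigl\{k_0,\frac{\Lambda^*}{100J\omega}\Bigr\}\Bigr\rfloor,$$
and set $w=2^\omega$. Then $2kw\le W/2$. Each floor loses at most a factor of two, so
$$c\min\{L\log(2W/d),\log(1/\varepsilon),\Lambda^*\}\le\log K\le\tfrac14\log(1/\varepsilon).$$
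Together with (9), this gives
$$c\Lambda^*\le\log n\le\Lambda^*/100.\tag{10}$$
In particular, $n\ge(WL)^8$ when $D$ is large.

*Step 2: the networks.* For $g$ as in Lemma 2.9, define
$$f_g=\min\{h,\rho(g\circ\iota)\}=h-\rho\bigl(h-\rho(g\circ\iota)\bigr).$$
On all of $Q_j$, this function equals $\min\{h,\rho(g(j/n))\}$. Where $h>0$, this follows from Lemma 2.8, and where $h=0$, both expressions vanish. So $f_g$ is $1$-Lipschitz on each cell and vanishes where cells meet. Hence $f_g\in\mathrm{Lip}_d$.

The network for $f_g$ has width at most $W$ and depth at most $J+L/8+5\le L/2$. By (10), its gain is at most
$$CK^3n^{10}\le n^{14}\le(WB)^{L/6}.$$
Lemma 2.7 shows that $f_g\in\mathcal L(d,W,L,B)$.

Suppose that $g(j/n)\ge1$ and $g'(j/n)\le0$ for some $j\in\{0,\dots,n-1\}$. Then
$$\|f_g-f_{g'}\|_{L^p}\ge\kappa(2K)^{-k/p}\ge\frac{n^{-2/p}}{8K}\ge\frac{\sqrt\varepsilon}8>2\varepsilon.\tag{11}$$
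Here we used $K\le\varepsilon^{-1/4}$, the bound $n^{2/p}\le\varepsilon^{-1/4}$ implied by (10), and $\varepsilon<2^{-8}$.

*Step 3: three packings.* Write $H=\log M(2\varepsilon,\mathcal L(d,W,L,B),L^p)$.

For each $A\subseteq\{1,\dots,n-1\}$ with $|A|=m$, let $g$ interpolate linearly the value $1$ at $j/n$ for $j\in A$ and the value $0$ at all other multiples of $1/n$. By Lemma 2.9(a) and (11),
$$H\ge\log\binom{n-1}m\ge\frac m2\log n\ge cW^2L\Lambda.\tag{12}$$

Since $n\ge2m'$, each middle half in Lemma 2.9(b) contains a point $j/n$. Hence (11) also gives
$$H\ge m'\ge cW^2L^2\log W.\tag{13}$$

Finally, consider the functions $x\mapsto g(x_1)$, where $g$ is piecewise linear with breakpoints in $\{0,1/m,\dots,1\}$ and $|g|\le1/(2m)$. They are $1$-Lipschitz, and they lie in $\mathcal L(d,W,L,B)$ by Lemmas 2.9(a) and 2.7. The packing bound in (A5) yields
$$H\ge m\log\frac1{16m^2\varepsilon}\ge cW^2L\log(1/\varepsilon)-CW^2L^2\log W.\tag{14}$$
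Adding (12), (14), and a sufficiently large multiple of (13) proves (4). ∎

## 3 Consequences for Network Transformation and Function Approximation

### 3.1 Reduction of the Weight Magnitude

A network with large weights may have large values or large slopes, and either can prevent its approximation by a network with small weights. The next result gives an obstruction that persists when both values and slopes are bounded by one.

**Corollary 3.1.** *Suppose that the hypotheses of (4) hold for $p=\infty$ and accuracy $4\varepsilon$, and put*
$$H=dW^2L\min\{\log(1/\varepsilon),\ L\log(2W/d)\}.$$
*Let $\mathcal F$ satisfy $\mathcal A(\mathcal L(d,W,L,\infty),\mathcal F)\le\varepsilon$.*

*(i) If $\mathcal F=\mathcal R(d,\widetilde W,\widetilde L,\widetilde B)$ with $1\le\widetilde B<\infty$, then*
$$\widetilde W^2\widetilde L\log\bigl((\widetilde W+1)^{\widetilde L}\widetilde B^{\widetilde L}/\varepsilon\bigr)\ge cH.$$

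*(ii) If $\mathcal F=\mathcal R_{\mathbb A}(d,\widetilde W,\widetilde L)$ with $2\le|\mathbb A|<\infty$, then $\widetilde W^2\widetilde L\log|\mathbb A|\ge cH$.*

*Proof.* The last statement of (A4) and (4) give $\log N(\varepsilon,\mathcal F,L^\infty)\ge cH$. Compare this with the two upper bounds in (A4). ∎

For example, take $d=W$ and $\varepsilon=2^{-L}$, with $W$ and $L$ large. Then $H=W^3L^2$. If width and depth may grow by a factor $a\ge1$, then (i) requires
$$\widetilde B\ge\frac{2^{cW/a^4}}{2(aW+1)}.$$
If the depth is kept and $\widetilde B=1$, the width must grow to at least $cW^{3/2}/\sqrt{\log W}$. By (ii), quantization within the original architecture takes at least $cWL$ bits per weight, whatever the alphabet. For weights in $[-1,1]$, by contrast, $O(L\log W)$ bits per weight achieve the same accuracy [15, Section 3.1].

### 3.2 Approximation of Convex Classes

On the full ball $\mathrm{Lip}_1$, unbounded weights gain at most logarithmic factors [15, Section 7]. This does not extend to convex subclasses of $\mathrm{Lip}_d$.

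**Theorem 3.2.** *Let $W,L\ge D$. There are a compact, convex, symmetric set $\mathcal G\subset\mathrm{Lip}_d$ and a number $\delta>0$ such that*
$$\mathcal A(\mathcal G,\mathcal R(d,W,L,\infty))\le\delta,\qquad\mathcal A(\mathcal G,\mathcal R(d,W,L,B))\ge\frac{c\,\mu}{\log(WB)}\,\delta$$
*for every $B\ge1$ with $\log(WB)\le\mu$.*

For $d=W$ and polynomially bounded $B$, the ratio of the two bounds is of order $W/\log W$.

*Proof.* Use the cells of Section 2.2 with $k=k_0$, $w=\lfloor W/(4k_0)\rfloor$, and $J=\lfloor L/8\rfloor$. By (9), $\log n\ge cL\mu$, so $n\ge(WL)^8$ when $D$ is large. Also, $\log(1/\kappa)\le L\log W$. Let $h_j$ equal $h$ on $Q_j$ and zero elsewhere. With $m$ from Lemma 2.9, set
$$\mathcal G=\Bigl\{\sum_{j=1}^{n-1}\alpha_jh_j:\sum_j|\alpha_j|\le1\Bigr\},\qquad\delta=\frac{2\kappa}m.$$

For the first bound, keep the $m$ coefficients of largest modulus. Each remaining coefficient has modulus at most $1/m$, and the bumps have disjoint supports. Dropping the remaining terms therefore costs at most $\kappa/m$. The retained sum equals $h\cdot(g\circ\iota)$ for a function $g$ as in Lemma 2.9(a).

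Multiply $h/\kappa$ and $g\circ\iota$ using (A7), with $u=\lfloor W/10\rfloor$ and $v=\lfloor L/4\rfloor$, and rescale by $\kappa$. The additional error is at most $24\kappa u^{-v}\le\kappa/m$. The whole network has width at most $W$ and depth at most $L$.

For the second bound, let $r=\lceil C_1W^2L\log(WB)/\mu\rceil$, with an absolute constant $C_1$ to be chosen. For $D$ large, $r\le(WL)^2\le n^{1/4}$. The functions $r^{-1}\sum_{j\in A}h_j$ with $|A|=r$ belong to $\mathcal G$ and have mutual distance $\kappa/r$. If the approximation error were at most $\kappa/(9r)$, then (A4) would give
$$crL\mu\le\log\binom{n-1}r\le CW^2L\log\frac{9r(W+1)^LB^L}\kappa\le CW^2L^2\log(WB).$$
The constants here do not depend on $C_1$, so this is impossible when $C_1$ is large. The error thus exceeds $\kappa/(9r)$. Since $\mu\le2W$, we have $r\le2C_1W^2L\log(WB)/\mu$, and the claim follows. ∎

## 4 Unbounded Weights and Truncated Output

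The same tools determine how far (2) can be improved.

**Theorem 4.1.** *Let $p\in[1,\infty)$, $W,L\ge2$, and $\mathcal F=\mathcal T_1\circ\mathcal R(d,W,L,\infty)$. For every probability measure $\nu$ on $\mathbb R^d$ and every $\varepsilon\in(0,1/2)$,*
$$\log N(\varepsilon,\mathcal F,L^p(\nu))\le CW^2L\bigl(L\lambda+p\log(1/\varepsilon)\bigr).$$
*If $W,L\ge D$ and $\varepsilon<1/16$, then*
$$\log N(\varepsilon,\mathcal F,L^p([0,1]^d))\ge cW^2L\bigl(L\log W+p\log(1/\varepsilon)\bigr).$$

*Proof.* The upper bound is (6). For the lower bound, we use functions of $x_1$ alone.

By the Varshamov–Gilbert bound, there are at least $2^{m'/8}$ vectors in $\{-1,1\}^{m'}$ with mutual Hamming distance at least $m'/8$. The truncations of the corresponding functions from Lemma 2.9(b) have mutual $L^1$-distance at least $1/8>2\varepsilon$. This gives the term $W^2L^2\log W$.

Now let $n=\lfloor(4\varepsilon)^{-p}\rfloor$, so that $\log n\ge\frac p4\log(1/\varepsilon)$. If $n<(WL)^8$, then $p\log(1/\varepsilon)\le CL\log W$, and we are done. Otherwise, consider the sums of $m$ distinct hat functions of height one, supported on intervals $[(j-1)/n,(j+1)/n]$ with $j$ odd and $1\le j<n$. They lie in $\mathcal F$ by Lemma 2.9(a). Their mutual $L^p$-distances exceed $\frac12n^{-1/p}\ge2\varepsilon$. The logarithm of their number is
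$$\log\binom{\lfloor n/2\rfloor}m\ge\frac m2\log n\ge cW^2L\,p\log(1/\varepsilon).$$
Averaging the two lower bounds completes the proof. ∎

The upper bound with $W$ in place of $\lambda$ also follows from the method of Goldberg and Jerrum [7]. For $p=2$, Theorem 4.1 improves (2) by a factor of order at least $\min\{\log(1/\varepsilon),L\log(WL)\}$.

For fixed $p$ and polynomial depth, the resulting order is exactly that of (1) with $B=1$. In this setting, bounded and unbounded weights give the same entropy up to constants. Theorems 2.1 and 4.1 show that this agreement is not uniform in $p$, and Theorem 2.1 shows that a Lipschitz constraint does not restore it.

## Appendix A: Auxiliary Results

Signs take values in $\{-1,0,1\}$.

**(A1)** [11] The common zero set in $\mathbb R^P$ of polynomials of degree at most $\Delta$, where $\Delta\ge1$, has at most $\Delta(2\Delta-1)^{P-1}$ connected components.

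**(A2)** [21, 17] For $s\ge P$, any $s$ polynomials on $\mathbb R^P$ of degree at most $\Delta$ attain at most $(C\Delta s/P)^P$ sign vectors.

**(A3)** [3, Chapter 3] Let $E,E'$ be real matrices of the same size whose corresponding minors, of all orders, have equal signs. Then their column spaces contain the same sign vectors. This is the fact that a chirotope determines its covectors, applied to a common choice of basis columns. If the rows represent affine functions and one of them is the constant $1$, it follows that the two families of affine functions attain the same sign vectors.

**(A4)** [15, Theorem 2.1, Lemma 2.4, Proposition 3.1] For $1\le B<\infty$ and $\varepsilon\in(0,1/2)$,
$$\log N(\varepsilon,\mathcal R(d,W,L,B),L^\infty)\le CW^2L\log\bigl((W+1)^LB^L/\varepsilon\bigr).$$
For finite $\mathbb A$ with $|\mathbb A|\ge2$, we have $\log|\mathcal R_{\mathbb A}(d,W,L)|\le5W^2L\log|\mathbb A|$. If $\mathcal A(\mathcal G,\mathcal F)\le\varepsilon$, then $N(\varepsilon,\mathcal F,L^\infty)\ge N(4\varepsilon,\mathcal G,L^\infty)$.

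**(A5)** [15, Lemmas 2.7 and 2.8], [16] Let $X\subset[0,1]$ consist of $s\ge3$ points with gaps at least $1/n$. Let $\Sigma(X,E)$ be the set of continuous piecewise linear functions $\mathbb R\to[-E,E]$ with breakpoints in $X$. If $u,v\in\mathbb N$ and $u^2v\ge s$, then
$$\Sigma(X,E)\subseteq\mathcal R\bigl(1,20u,30v,\max\{1,Cs^6n^4E\}\bigr).$$
For $X=\{0,1/m,\dots,1\}$, we have $\log M(\varepsilon,\Sigma(X,E),L^1([0,1]))\ge m\log\lceil E/(4\varepsilon m)\rceil$.

**(A6)** [15, Lemma 3.4], [16] For $W,L$ above an absolute constant,
$$\mathcal A(\mathrm{Lip}_1,\mathcal R(1,W,L,1))\le C(W^2L^2\log W)^{-1}.$$

**(A7)** [10, Lemma 4.2] For $u,v\in\mathbb N$, a network of width $9u+1$ with $v$ hidden layers approximates $(s,t)\mapsto st$ on $[-1,1]^2$ with uniform error at most $24u^{-v}$.

## References

[1] E. M. Achour, A. Foucault, S. Gerchinovitz, and F. Malgouyres. A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. *NeurIPS*, 2022.

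[2] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.

[3] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler. *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

[4] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *J. ACM* 70, 2023.

[5] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.* 55, 2022.

[6] R. Deng, G. Shen, and T. Xiong. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300, 2026.

[7] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.

[8] J. E. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.* 1, 1986.

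[9] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.

[10] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.

[11] J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15, 1964.

[12] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[13] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[14] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[15] W. Ou and H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

[16] W. Ou, P. Schenkel, and H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.

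[17] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.

[18] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

[19] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24, 2023.

[20] G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
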